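# Minimum consistent supersets for learning Boolean networks from noisy expression data

Claude

*Autonomous unpublished manuscript*

**Abstract** When a gene is measured with noise, its parents are no longer consistent with it, and learning algorithms respond by tolerating some inconsistent examples. We ask what happens if one tolerates none and takes a smallest set of genes that is exactly consistent. We answer this asymptotically for a fixed number of parents among $n$ genes, the other genes being independent fair bits, and for $m$ independent measurements with $\ln n\ll m\le\exp(n^{o(1)})$. If the parents are uniformly distributed, almost all minimum consistent sets contain every parent, at any fixed noise rate in $(0,1/2)$. For any positive distribution, every minimum set contains the parents when $m\ll\ln n\ln\ln n$. For $m\gg\ln n\ln\ln n$ a different selection criterion takes over, and non-uniform parents can be lost. For uniform parents we also find the noise rate above which a small positive tolerance can lose parents that zero tolerance keeps. Finally, $O(\ln n)$ measurements already suffice, with a constant that becomes optimal for uniform parents as the noise rate tends to $1/2$.

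**Keywords** Boolean network · Data consistency · Minimum feature set · Benign overfitting · Two-coupon collection problem

## 1. Introduction

A Boolean network explains the quantized expression of each gene by a logical function of a few parents. Without noise, the parents can be recognized by consistency: two measurements that agree on them must agree on the output. For bounded indegree, $O(\log n)$ random measurements suffice (Akutsu et al., 1999). Choosing a smallest consistent set is the MIN-FEATURES rule of Almuallim and Dietterich (1994), and Beretta et al. (2025) showed that checking consistency is sample-optimal for noise-free feature selection.

With noise, the usual remedy is to minimize or bound the ratio of inconsistent examples (Lähdesmäki et al., 2003). The top-down search algorithm (TDSA) of Nam et al. (2006) does this, using a noise ratio estimated beforehand. Its supersets suggest another remedy, because adding enough genes restores exact consistency however noisy the data are. The added genes fit only the noise, and sets containing no parent also become consistent when they are large enough. Does a *smallest* consistent set still contain the parents?

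To our knowledge this question has not been studied. Boros et al. (2003) studied the distribution of consistent sets, which they call support sets, in randomly generated data. Work on fitting noisy labels exactly has mainly concerned prediction error. Such fitting can be harmless in linear regression (Bartlett et al., 2020), though much less so for sparse solutions (Chatterji and Long, 2022). Closest in spirit is the work of Manoj and Srebro (2023). They showed that the shortest program fitting labels with noise rate $\eta$ has limiting error $2\eta(1-\eta)$, and so is not optimal as a predictor. We ask instead which variables are selected.

We show that minimum consistent sets implicitly minimize a loss determined by the two-coupon collection problem of Nam et al. With few measurements this loss is the conditional entropy of the output. With many it is a weighted collision probability. For uniform parents, every loss along the way is minimized by the full parent set. For other distributions, more data can turn a correct selection into a wrong one.

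In Section 2, we describe the model. In Section 3, we determine which parents are selected, how many measurements are needed, and what a small tolerance changes. In Section 4, we evaluate the criteria for specific functions. The probability estimates are proved in the Appendix.

## 2. A random model for noisy expression data

### 2.1. Consistent sets and their types

We consider one output gene $y$ and $n$ candidate genes $x_1,\dots,x_n$, measured independently $m$ times. The parent set $R$ has fixed size $k\ge1$. We assume the following throughout.

- The pair $(x_R,y)$ has a fixed distribution $\pi$ that gives positive probability to every point of $\{0,1\}^{k+1}$.
- The probability $\Pr(y=1\mid x_R)$ depends on every parent.
- The other $n-k$ genes are independent fair bits, independent of $(x_R,y)$.
- We let $n\to\infty$, with $m\ge\ln n$ and $\ln m=n^{o(1)}$.

The main example is a Boolean function of $x_R$ whose value is flipped with probability $\eta\in(0,1/2)$. We say the parents are *uniform* if $x_R$ is uniform on $\{0,1\}^k$.

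A set $S$ of genes sorts the examples into *towers* according to the value of $x_S$. It is *consistent* if no tower contains both outputs. Its *type* is $S\cap R$. Let $Z_U(s)$ be the number of consistent sets of size $s$ and type $U$. Let $s^*$ be the least size of a consistent set, and call the consistent sets of that size *minimum sets*.

We write "whp" for "with probability tending to 1". *Almost all* sets of a family have a property if the fraction that have it tends to 1 in probability. The sign $\asymp$ means equality up to constant factors.

For $U\subseteq R$, put $\pi_U(z,b)=\Pr(x_U=z,\,y=b)$ and $p_U=\Pr(y=1\mid x_U)$. Let $h$ be the binary entropy in natural units. The two losses are

$$H_U=\mathbb E\,h(p_U),\qquad \theta_U=2^{|U|}\sum_{z\in\{0,1\}^U}\pi_U(z,1)\,\pi_U(z,0).$$

We write $\theta=\min_U\theta_U$. Jensen's inequality gives $H_U>H_R$ for every $U\ne R$, but $R$ need not minimize $\theta_U$.

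### 2.2. The probability of consistency

Throw $a$ red and $b$ blue balls independently and uniformly into $N$ boxes. Let $P(a,b,N)$ be the probability that no box receives both colours, and put $\psi=-\ln P$. This is the two-coupon problem with prescribed numbers of coupons.

Given $U$, let $a_z$ and $b_z$ count the examples with $x_U=z$ and output 1 and 0, respectively. Whp all these counts are within $m^{2/3}$ of their means. Except in Section 3.4, we condition on values of $x_R$ and $y$ for which this holds, and our estimates are uniform over such values. A set of size $s$ and type $U$ is then consistent with probability $e^{-\Psi_U(s)}$, where

$$\Psi_U(s)=\sum_z\psi\big(a_z,b_z,2^{s-|U|}\big).\tag{1}$$

For $s\to\infty$, Lemma 2 in the Appendix gives

$$\Psi_U(s)\sim\begin{cases}mH_U,&m/2^s\to\infty,\\[2pt] 2^{s-|U|}\sum_z I\big(\ell2^{|U|}\pi_U(z,1),\ \ell2^{|U|}\pi_U(z,0)\big),&m/2^s\to\ell\in(0,\infty),\\[2pt] \theta_U\,m^2/2^s,&m/2^s\to0,\end{cases}\tag{2}$$

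with an explicit positive function $I$. Every sequence has a subsequence that falls under one of these cases. Hence, for any $s_0\to\infty$,

$$\Psi_U(s)\asymp\frac{m^2}{m+2^s}\qquad\text{uniformly for }s\ge s_0.\tag{3}$$

## 3. Analysis of minimum consistent sets

### 3.1. The number of consistent supersets

**Proposition 1.** *Fix $\delta\in(0,1)$, let $s_0\to\infty$, and put $s_1=\lceil3\log_2m\rceil$. Whp, for all $U\subseteq R$ and $s_0\le s\le s_1$,*

$$Z_U(s)\le\binom ns\,n^{-|U|+o(1)}\,e^{-\Psi_U(s)},\tag{4}$$

*and the reverse inequality also holds whenever $\Psi_U(s)\le(1-\delta)s\ln n$.*

**Proof:** Put $t=s-|U|$. The mean of $Z_U(s)$ is $\binom{n-k}{t}e^{-\Psi_U(s)}$, which equals the right side of (4) because $s_1=n^{o(1)}$. By Markov's inequality and a union bound, whp no $Z_U(s)$ exceeds $s_1\ln n$ times its mean.

If $\Psi_U(s)\le(1-\delta)s\ln n$, then $\Psi_U(s)\le(1-3\delta/4)t\ln n$ for large $n$. By Lemmas 3 and 4, $Z_U(s)$ is at least a quarter of its mean except with probability $n^{-\delta/4+o(1)}$. A union bound finishes the proof. □

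This already describes the superset selection step of TDSA with zero tolerance, which returns a uniformly random consistent set of the chosen cover size $s$. Suppose that $m/\ln n\to\infty$, $s\le s_1$ and $m^2/(2^s\ln n)\to\lambda<\infty$. By (2) and Proposition 1, whp the returned set has a type minimizing

$$|U|+\lambda\theta_U.$$

Thus the cover size acts as a penalty on parents. Each gene removed from the cover doubles the weight of the loss.

### 3.2. Which parents are selected

**Theorem 1.** *In the model of Section 2.1, let $m/\ln n\to\infty$.*

(a) *If the parents are uniform, almost all minimum sets contain $R$.*

(b) *If $m=o(\ln n\ln\ln n)$, then for every $\pi$, whp every minimum set contains $R$ and $s^*=(1+o(1))\,mH_R/\ln n$.*

(c) *If $m/(\ln n\ln\ln n)\to\infty$, define $\sigma$ by $\sigma2^\sigma=\theta m^2/\ln n$. Then whp $\sigma-o(1)\le s^*\le\sigma+1+o(1)$, and:*

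- *almost all minimum sets have a type $U$ with $\theta_U=\theta$;*
- *if $\theta_U>2\theta$, whp no minimum set has type $U$;*
- *if $\theta_U<2\theta$, there is a sequence $m'\in[m,2m]$ such that, with $m'$ measurements, whp some minimum set has type $U$.*

**Proof:** Let $s_0\to\infty$ so slowly that $2^{s_0}+s_0\ln n=o(m)$. For $s_0\le s\le s_1$ we have $\ln\binom ns\sim s\ln n$. Proposition 1 therefore gives, whp for each fixed $\delta>0$,

$$\begin{aligned}Z_U(s)&=0&&\text{if }\Psi_U(s)\ge(1+\delta)s\ln n,\\ Z_U(s)&>0&&\text{if }\Psi_U(s)\le(1-\delta)s\ln n.\end{aligned}\tag{5}$$

By (3), the first case holds at $s_0$ and the second at $s_1$. Supersets of consistent sets are consistent, so $s_0<s^*\le s_1$. Some type is present at size $s^*$ and none at size $s^*-1$. By (3), all the values $\Psi_U(s^*)$ and $\Psi_U(s^*-1)$ have the same order, so

$$\Psi_U(s^*)\asymp s^*\ln n\qquad\text{for every }U.\tag{6}$$

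We next compare two types. Suppose that

$$\Psi_U(s^*)\ge(1+\gamma)\Psi_V(s^*)\tag{7}$$

for a fixed $\gamma>0$. If type $U$ is present at size $s^*$, then (5) gives $\Psi_U(s^*)<(1+\gamma/2)s^*\ln n$. By (7), the lower bound of Proposition 1 then applies to $V$. Hence

$$\frac{Z_U(s^*)}{Z_V(s^*)}\le n^{k+o(1)}e^{-\gamma\Psi_V(s^*)}\to0,$$

using (6) and $s^*\to\infty$. So under (7), type $U$ forms a vanishing fraction of the minimum sets.

(a) For uniform parents, each line of (2) is a factor independent of $U$ times $\mathbb E\,\phi(p_U)$, where $\phi(p)$ is respectively

$$h(p),\qquad I(\ell p,\ell(1-p)),\qquad p(1-p).$$

All three functions are strictly concave, the second by Lemma 2. Also $p_U=\mathbb E(p_R\mid x_U)$ differs from $p_R$ when $U\ne R$. By Jensen's inequality, $\Psi_U(s)/\Psi_R(s)$ has a limit greater than 1 in each case. Passing to subsequences shows that this ratio is at least some fixed $1+\gamma$ for all $s\ge s_0$ and large $n$. Thus (7) holds with $V=R$.

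(b) By (3) and (6), $s^*=O(m/\ln n)=o(\ln\ln n)$. So the first line of (2) applies at $s^*$ and $s^*-1$. Since $Z_R(s^*-1)=0$, (5) gives $s^*\ln n\le(1+o(1))mH_R$. A type $U$ present at $s^*$ satisfies $mH_U\le(1+o(1))s^*\ln n$. These inequalities force $U=R$ and give the size.

(c) If $m/2^{s^*}$ were bounded away from 0 along a subsequence, (3) and (6) would give $m=O(\ln m\ln n)$. This would imply $m=O(\ln n\ln\ln n)$. So the last line of (2) applies at $s^*$, and (7) holds whenever $\theta_U>\theta_V$. This proves the first item.

Now (6) reads $s^*2^{s^*}\asymp\sigma2^\sigma$, so $s^*=\sigma+O(1)$. For $s=\sigma+O(1)$,

$$\frac{\Psi_U(s)}{s\ln n}\sim\frac{\theta_U}{\theta}\,2^{\sigma-s}.\tag{8}$$

With (5), this gives the bounds on $s^*$ and excludes the types with $\theta_U>2\theta$.

Finally, let $\theta_U<2\theta$. As the number of measurements runs from $m$ to $2m$, the value of $\sigma$ grows by $2-o(1)$ in steps of size $o(1)$. Choose $m'$ so that $\lceil\sigma\rceil-\sigma$ tends to a point of the interval $(\log_2(\theta_U/\theta),1)$. By (5) and (8), type $U$ is present at size $\lceil\sigma\rceil$, and no type is present at size $\lceil\sigma\rceil-1$. □

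### 3.3. Logarithmically many measurements

Let $m\sim c\ln n$, and put

$$c^*=\max_{U\subsetneq R}\frac{k-|U|}{H_U-H_R}.$$

For uniform parents in random positions, no method can output $n^{o(1)}$ genes that whp include $R$ unless $c\ge c^*$. Indeed, reveal the positions of the parents in $U$. The remaining positions have entropy $(k-|U|-o(1))\ln n$, and by Fano's inequality such an output reduces this to $o(\ln n)$. The inputs are independent of the positions, so the data carry at most $m(H_U-H_R)$ units of information about them.

This is the usual threshold for support recovery, studied for decoders that know the model by Atia and Saligrama (2012) and Scarlett and Cevher (2017). Exact consistency approaches it without knowing $k$, the function or the noise rate. In the proof, the extra genes serve as a code for the errors, much as the hash seed does in Manoj and Srebro (2023).

**Theorem 2.** *In the model of Section 2.1, let $m\sim c\ln n$ with $cH_R>3$. Put $\tau=\lceil cH_R\rceil$ and $\varepsilon_t=4t2^{-t}$. If*

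$$c\,(H_U-H_R-\varepsilon_\tau)>k-|U|\qquad\text{for every }U\subsetneq R,\tag{9}$$

*then almost all minimum sets contain $R$.*

Condition (9) holds for all large $c$. Now take a fixed Boolean function of uniform parents and let $\eta\to1/2$. Then $\Delta=\min_{U\ne R}(H_U-H_R)\to0$ and $H_R\to\ln2$. For $c\ge c^*\ge1/\Delta$ we have $\varepsilon_\tau=o(\Delta)$. So (9) holds for all $c\ge(1+o(1))c^*$, which is optimal in this limit.

**Proof:** For bounded $s$, inequality (13) in the Appendix and Markov's inequality give whp

$$Z_U(s)\le n^{s-|U|-cH_U+o(1)}.\tag{10}$$

For fixed $t\ge4$ with $t>c(H_R+\varepsilon_t)$, Lemma 5 gives whp

$$Z_R(k+t)\ge n^{t-c(H_R+\varepsilon_t)-o(1)}.\tag{11}$$

In particular $s^*$ is whp bounded. Suppose a type $U\ne R$ is present at $s^*=k+t$. By (10) and (9),

$$t\ge cH_U-(k-|U|)>c(H_R+\varepsilon_\tau).$$

Thus $t\ge\tau\ge4$ and $\varepsilon_t\le\varepsilon_\tau$, so (11) applies. Dividing (10) by (11) and using (9) gives $Z_U(s^*)/Z_R(s^*)\to0$. □

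### 3.4. The effect of a small tolerance

The *inconsistency ratio* $\mathrm{IR}(S)$ is the least fraction of examples misclassified by a Boolean function of $x_S$. For a tolerance $nr>0$, call the smallest sets with $\mathrm{IR}(S)\le nr$ the *$nr$-minimum sets*. One might expect underestimating the noise to be at least as safe as ignoring it. This is false.

**Theorem 3.** *In the model of Section 2.1, let $m/(\ln n\ln\ln n)\to\infty$. Let $nr>0$ be fixed and sufficiently small in terms of $\pi$.*

(a) *If $\theta_U>2\theta$, whp no $nr$-minimum set has type $U$.*

(b) *If $\theta_U<2\theta$ for some $U\ne R$, there is a sequence $m'\in[m,2m]$ such that, with $m'$ measurements, almost all $nr$-minimum sets miss a parent.*

**Proof:** Let $S$ have size $s$ and type $U$, and suppose $\ell=m/2^s$ is bounded. A tower with $A$ ones and $B$ zeros contributes $\min(A,B)$ errors, and

$$\mathbf 1\{A=B=1\}\le\min(A,B)\le AB.$$

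An example enters a given tower with probability at most $2^{k-s}$, so $\Pr(A=B=1)\ge(1-2^k\ell)\,\mathbb E(AB)$. The sum of $\mathbb E(AB)$ over the towers is $m(m-1)2^{-s}\theta_U$.

Changing one example changes IR by at most $1/m$. There are only $e^{O(\ln m\ln n)}=e^{o(m)}$ sets of size at most $s_1$. By McDiarmid's inequality, whp all such sets with bounded $\ell$ satisfy

$$(1-2^k\ell)\,\ell\theta_U-o(1)\le\mathrm{IR}(S)\le\ell\theta_U+o(1).\tag{12}$$

Note also that adding genes never increases IR.

(a) Fix $\kappa\in(\theta,\theta_U/2)$, and choose $s$ with $nr/(2\kappa)<\ell\le nr/\kappa$. By (12), the sets of size $s$ whose type attains $\theta$ have $\mathrm{IR}<nr$. For small $nr$, those of type $U$ have $\mathrm{IR}>nr$, and hence so do all smaller sets of type $U$.

(b) Fix $\kappa\in(\theta_U,2\theta)$, and choose $s$ and $m'\in[m,2m]$ with $m'/2^s\to nr/\kappa$. By (12), all $\binom{n-k}{s-|U|}$ sets of size $s$ and type $U$ have $\mathrm{IR}<nr$. For small $nr$, all sets of size $s-1$ have $\mathrm{IR}>nr$. So the minimum size is $s$, and only $\binom{n-k}{s-k}=o\big(\binom{n-k}{s-|U|}\big)$ sets of that size contain $R$. □

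## 4. Examples

Let $y$ be a Boolean function of $x_R$ flipped with probability $\eta\in(0,1/2)$.

First take uniform parents and $m\gg\ln n\ln\ln n$. The *influence* of a parent is the probability that flipping it changes the function. Let $\iota$ be the least influence. By Jensen's inequality $\theta_U$ does not increase as $U$ grows, so

$$\theta=\theta_R=\eta(1-\eta),\qquad\min_{U\ne R}\theta_U=(1-\iota)\,\eta(1-\eta)+\iota/4.$$

The second quantity exceeds $2\theta$ exactly when $\eta<\eta^*$, where

$$\eta^*=\frac12\Big(1-\frac1{\sqrt{1+\iota}}\Big).$$

Below $\eta^*$, whp every minimum set contains $R$, with zero tolerance or a sufficiently small one. Above $\eta^*$, almost all minimum sets still contain $R$ with zero tolerance. With a small positive tolerance, however, almost all miss a parent at suitable sample sizes. Table 1 gives $\eta^*$ for several functions tested by Nam et al. Their simulated noise rates, 5% and 10%, lie on opposite sides of three of these values.

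**Table 1** Critical noise rates for uniform parents

| Function | $\iota$ | $\eta^*$ |
|---|---|---|
| $x_1$, or the XOR of any number of parents | $1$ | 0.146 |
| $x_1\wedge x_2$, or $x_1\vee x_2$ | $1/2$ | 0.092 |
| $\neg(x_1\wedge x_2)\wedge(x_3\vee x_4)$ | $3/8$ | 0.074 |
| $\neg(x_1\wedge x_2)\wedge x_3$ | $1/4$ | 0.053 |

Next take the AND of two independent parents, each on with probability $0.1$, and let $\eta=0.2$. Then

$$\theta_\emptyset\approx0.164,\qquad\theta_{\{1\}}=\theta_{\{2\}}\approx0.263,\qquad\theta_R\approx0.430>2\theta_\emptyset.$$

For $\ln n\ll m\ll\ln n\ln\ln n$, whp every minimum set contains both parents. For $m\gg\ln n\ln\ln n$, whp no minimum set contains both, and almost all contain neither.

Parents can be lost under every positive non-uniform distribution. In that case $\kappa=2^k\sum_z\Pr(x_R=z)^2>1$ and $\theta_R=\kappa\eta(1-\eta)$, while $\theta_\emptyset\le1/4$. If $4\eta(1-\eta)>1/\kappa$ and $m\gg\ln n\ln\ln n$, then almost all minimum sets miss a parent, whatever the function. So the uniform distribution is the only one for which the conclusion of Theorem 1(a) holds at all noise rates.

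## 5. Conclusion

Exact consistency can select the parents of a noisy gene without an estimate of the noise. For uniform parents it does so at every noise rate below $1/2$, even where a small tolerance fails. In general its criterion changes from $H_U$ to $\theta_U$ as $m$ passes the order $\ln n\ln\ln n$, and only the first is always minimized by the parent set.

These results concern what is selected, and they do not give a faster search. They are asymptotic, and Theorems 1(b) and 2 need values of $n$ far beyond the size of a genome. The effect of biased or correlated non-parents, and of an indegree growing with $n$, remains open.

## Appendix: Occupancy and second moment estimates

We use three standard inequalities.

- If changing one of $r$ independent variables changes $Y$ by at most $d$, then $\mathbb Ee^{\lambda(Y-\mathbb EY)}\le e^{\lambda^2rd^2/8}$ for all real $\lambda$ (McDiarmid, 1989).
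- If $Y$ is binomial or hypergeometric and $0<\gamma<1$, then $\Pr(Y\le(1-\gamma)\mathbb EY)\le e^{-\gamma^2\mathbb EY/2}$ (Hoeffding, 1963).
- If every coordinate of a random vector $X$ lies in $j$ of the sets $J_1,\dots,J_t$, then the entropies satisfy $jH(X)\le\sum_iH(X_{J_i})$ (Shearer's inequality; Chung et al., 1986).

*Lemma 1.* Consider a symmetric relation on a finite set, in which each point is related to a fraction $w$ of the points. Draw $a$ red and $b$ blue points independently and uniformly, with $aw\le1/2$. The probability $P$ that no red point is related to a blue point satisfies

$$|\ln P+abw|\le ab(a+b)w^2.$$

**Proof:** Let $\mu$ be the fraction of points related to some red point, so that $P=\mathbb E(1-\mu)^b$. Since $\mu\le aw$, we have $\ln P\ge-abw-a^2bw^2$. Also $\mathbb E\mu=1-(1-w)^a\ge aw-a^2w^2/2$, and changing one red point changes $\mu$ by at most $w$. McDiarmid's inequality gives

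$$\ln P\le\ln\mathbb Ee^{-b\mu}\le-abw+a^2bw^2/2+ab^2w^2/8.\qquad\square$$

*Lemma 2.* For all $a,b,N\ge1$,

$$\psi(a,b,N)\ge(a+b)\,h\Big(\frac a{a+b}\Big)-N\ln2.\tag{13}$$

Now let $a,b,N\to\infty$ with $a/(a+b)\to p\in(0,1)$.

(i) If $(a+b)/N\to\infty$, then $\psi\sim(a+b)h(p)$.

(ii) If $(a+b)/N\to0$, then $\psi\sim ab/N$.

(iii) If $(a/N,b/N)\to(\xi,\zeta)\in(0,\infty)^2$, then $\psi\sim NI(\xi,\zeta)$. Here $I$ is positive, and strictly concave on each segment $\xi+\zeta=\ell$.

**Proof:** If no box has both colours, some set of boxes contains all red balls and no blue ball. There are $2^N$ sets, and each has this property with probability at most $\max_\alpha\alpha^a(1-\alpha)^b$. This gives (13). One fixed set of $\lfloor pN\rfloor$ boxes gives the matching bound in (i). Part (ii) is Lemma 1 for the equality relation.

For (iii), let $u,v>0$ and $W=e^u+e^v-1$. Let $(A,B)$ take each value $(i,j)$ with $i,j\ge0$ and $ij=0$ with probability $u^iv^j/(i!\,j!\,W)$. Summing multinomial probabilities gives

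$$P(a,b,N)=\frac{a!\,b!\,W^N}{(uN)^a(vN)^b}\,\Pr\big(N\text{ independent copies of }(A,B)\text{ sum to }(a,b)\big).$$

These laws form an exponential family whose support has the closed quadrant as its convex hull. So each $(\xi,\zeta)\in(0,\infty)^2$ is the mean for exactly one pair $(u,v)$. This pair depends smoothly on the mean and satisfies $\xi=ue^u/W$ and $\zeta=ve^v/W$.

Choose the mean $(a/N,b/N)$. By the local limit theorem, which is uniform for $(u,v)$ in a compact set, the last probability has order $1/N$. Stirling's formula gives $\psi/N\to I(\xi,\zeta)$, where

$$I(\xi,\zeta)=\max_{u,v>0}\Big\{\xi\ln\frac{eu}{\xi}+\zeta\ln\frac{ev}{\zeta}-\ln(e^u+e^v-1)\Big\}.$$

The maximum is attained at the pair with mean $(\xi,\zeta)$, by concavity in $(\ln u,\ln v)$. Substituting $(u,v)=(\xi,\zeta)$ shows that $I>0$.

By Legendre duality, the Hessian of $I$ is $\Sigma^{-1}-\mathrm{diag}(1/\xi,1/\zeta)$, where $\Sigma$ is the covariance matrix of $(A,B)$. Put

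$$\alpha=u-\xi=\xi(e^v-1)e^{-u},\qquad\beta=v-\zeta=\zeta(e^u-1)e^{-v}.$$

Then $\Sigma_{11}=\xi(1+\alpha)$, $\Sigma_{22}=\zeta(1+\beta)$ and $\Sigma_{12}=-\xi\zeta$. The second derivative of $I$ in the direction $(1,-1)$ is therefore $-D/\det\Sigma$, where

$$\begin{aligned}D&=\zeta\alpha+\xi\beta+2\xi\zeta-(\xi+\zeta)(\xi\zeta-\alpha\beta)\\&=\xi\zeta e^{-u-v}\big[e^u(e^u-1-u)+e^v(e^v-1-v)+2e^{u+v}\big]>0.\end{aligned}$$

The second line uses $\xi\zeta-\alpha\beta=\xi\zeta We^{-u-v}$ and $(\xi+\zeta)W=ue^u+ve^v$. □

The next lemma is a truncated second moment argument. Its hypothesis is modelled on the spread measures used by Frankston et al. (2021). Let $X$ be an $m\times t$ matrix of independent fair bits, and let $E$ be an event of positive probability. For a set $J$ of columns, put $q_J=\Pr(E\mid X_J)$. Call $E$ *$\delta$-spread* if, conditionally on $E$, with probability at least $1/2$,

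$$q_J\le\Pr(E)\,n^{(1-\delta)|J|}\qquad\text{for all }J.\tag{14}$$

*Lemma 3.* Fix $\delta>0$. Let $t=n^{o(1)}$ and let $E$ be $\delta$-spread. Except with probability $n^{-\delta+o(1)}$, at least $\frac14\binom{n-k}t\Pr(E)$ sets of $t$ non-parents have their data matrix in $E$, the columns being listed in increasing order.

**Proof:** Let $E'$ be the part of $E$ on which (14) holds, and put $p'=\Pr(E')\ge\Pr(E)/2$. Let $Y$ count the sets whose matrix is in $E'$. Disjoint sets contribute independently.

Suppose two sets share $j\ge1$ genes, and condition on the matrix of the first. If the shared columns violate (14) for the second set, its matrix is not in $E'$. Otherwise it is in $E'$ with probability at most $\Pr(E)n^{(1-\delta)j}$. So both matrices are in $E'$ with probability at most $2p'^2n^{(1-\delta)j}$. The fraction of pairs sharing $j$ genes is at most $(t^2/(n-k))^j$. Hence

$$\frac{\operatorname{Var}Y}{(\mathbb EY)^2}\le2\sum_{j\ge1}\Big(\frac{t^2n^{1-\delta}}{n-k}\Big)^j=n^{-\delta+o(1)},$$

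and Chebyshev's inequality gives $Y\ge\mathbb EY/2$ with the stated probability. □

*Lemma 4.* Fix $U\subseteq R$ and $\delta\in(0,1/3)$. Let $t\to\infty$ with $t=n^{o(1)}$, and suppose $\Psi:=\Psi_U(|U|+t)\le(1-3\delta)t\ln n$. For large $n$, the event $E$ that $U$ together with the columns of $X$ is consistent is $\delta$-spread.

**Proof:** Write $j=|J|\ge1$. By passing to subsequences, it suffices to treat two cases.

*Case 1: $mt/2^t\to0$.* Put $\Lambda=2^{-t}\sum_za_zb_z\asymp m^22^{-t}$. Lemma 1 gives $\Psi=\Lambda+O(\Lambda m2^{-t})$. So $\Lambda=O(t\ln n)$, and the error term is $o(\ln n)$.

The quantity $\mathbb Eq_J^2$ is the probability that two independent completions of $X_J$ both lie in $E$. For each $z$, apply Lemma 1 on $\{0,1\}^{2t-j}$, relating two rows if they agree in either completion. Here $w=2^{-t}(2-2^{j-t})$, so

$$\ln\frac{\mathbb Eq_J^2}{\Pr(E)^2}=2^{j-t}\Lambda+o(\ln n)\le(1-3\delta)j\ln n+o(\ln n),$$

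where we used $2^{j-t}\le j/t$. Since $\mathbb E(q_J\mid E)=\mathbb Eq_J^2/\Pr(E)$, Markov's inequality shows that $J$ violates (14) with conditional probability at most $n^{-2\delta j+o(1)}$. There are at most $t^j$ sets of size $j$, so the total is $o(1)$.

*Case 2: $2^t=O(mt)$.* By (3), $\Psi=\Omega(m/t)$, so $m=O(t^2\ln n)$ and $2^t=O(t^3\ln n)$. Hence $m$ and $2^t$ are at most $(\ln n)^{1+o(1)}$. If $j\ge(1-\delta)t$, then (14) holds for $J$, because $q_J\le1\le\Pr(E)n^{(1-3\delta)t}$.

Let $j<(1-\delta)t$. Fix $z$, and write $a=a_z$, $b=b_z$ and $N=2^t$. The columns in $J$ divide the $N$ boxes into $K=2^j$ groups of $N'=2^{t-j}\ge2^{\delta t}$ boxes. Put

$$\gamma=2^{-\delta t/3},\qquad a'=\lfloor(1-\gamma)a/K\rfloor,\qquad b'=\lfloor(1-\gamma)b/K\rfloor.$$

Both $a/K$ and $b/K$ are $\Omega(N'/t)$, so $a',b'\ge1$.

We claim that, given $E$, whp every group has at least $a'$ red and $b'$ blue balls, for all such $J$ and all $z$. Let $F$ be the set of boxes with no blue ball. Since $P(a,b,N)\ge2^{-m}$, we have $\Pr(|F|<\varphi N\mid E)\le2^m\varphi^a$. This tends to 0 for a small constant $\varphi>0$.

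Given $E$ and $|F|$, the set $F$ is uniformly random by symmetry. Given $E$ and the blue positions, the red balls are independent and uniform on $F$. When $|F|\ge\varphi N$, the hypergeometric bound shows that a given group contains at least $(1-\gamma/2)|F|/K$ boxes of $F$. The binomial bound then shows that it has at least $a'$ red balls. The failure probability of these two steps is

$$\exp\big(-\Omega(\gamma^2N'/t)\big)\le\exp\big(-\Omega(2^{\delta t/3}/t)\big).$$

The same holds for blue. There are only $O(4^t)$ choices of $z$, $J$ and group, so the claim follows.

On this event, the factor of $q_J$ belonging to $z$ is at most $P(a',b',N')^K$, since $P$ is nonincreasing in the numbers of balls. On the other hand,

$$P(a,b,N)\ge(m+1)^{-2K}\,P(a',b',N')^K\,N^{-(\gamma m+2K)}.$$

To see this, first throw $Ka'$ red and $Kb'$ blue balls. For each colour, the even split among the groups is the likeliest of at most $(m+1)^K$ splits. Then require each of the remaining balls, at most $\gamma m+2K$ in number, to join a ball of its own colour. It follows that

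$$\ln\frac{q_J}{\Pr(E)}=O(K\ln m+tK+t\gamma m)=o(\ln n),$$

because $K\le(\ln n)^{1-\delta+o(1)}$ and $t\gamma m=O(t^32^{-\delta t/3}\ln n)$. This proves (14). □

*Lemma 5.* If $m\sim c\ln n$, and $t\ge4$ is fixed with $t>c(H_R+\varepsilon_t)$, then (11) holds whp.

**Proof:** For $z\in\{0,1\}^k$, put $p=\Pr(y=1\mid x_R=z)$. We choose a set $A_z\subset\{0,1\}^t$ that is invariant under cyclic shifts. If $p\le1/2$, add orbits until the density $\alpha$ first reaches $p$. Orbits have at most $t$ points, so $p\le\alpha\le p+t2^{-t}\le3/4$. Hence

$$p\ln\frac1\alpha+(1-p)\ln\frac1{1-\alpha}-h(p)\le\frac{\alpha-p}{1-\alpha}\le\varepsilon_t.$$

If $p>1/2$, construct the complement of $A_z$ in this way.

Let $E$ be the event that, for every $z$, each row of $X$ with $x_R=z$ lies in $A_z$ exactly when its output is 1. On $E$, the set $R$ together with the columns of $X$ is consistent. For some fixed $\delta>0$,

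$$-\ln\Pr(E)\le\big(c(H_R+\varepsilon_t)+o(1)\big)\ln n\le(1-2\delta)t\ln n.$$

Given $E$, the rows $X_i$ are independent, and each is uniform on a shift-invariant set $B_i$. For $|J|=j$, the variable $\ln(q_J/\Pr(E))$ is then a sum of $m$ independent bounded terms with means $j\ln2-H(X_{i,J})$. Shearer's inequality for the $t$ cyclic shifts of $J$ gives $H(X_{i,J})\ge(j/t)\ln|B_i|$. So the sum has mean at most

$$-(j/t)\ln\Pr(E)\le(1-2\delta)j\ln n,$$

and its variance is $O(\ln n)$. By Chebyshev's inequality $E$ is $\delta$-spread, and Lemma 3 gives (11). □
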